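# Orthogonal Realisations of SU(n) Must Be Exponentially Large for the Frobenius Tracking Controller to Be Almost Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking controller on a matrix Lie group depends on the matrices chosen to represent the group. The equivariant controller of Hampsey, van Goor, Banavar and Mahony penalises the Frobenius distance from the configuration error to the identity, with the aim of almost global tracking for fully actuated Euler–Poincaré systems. In this paper, we ask how far a choice of matrices can secure that aim, for compact groups and references of bounded velocity. We show that every compact connected Lie group has a realisation by orthogonal matrices on which the unmodified controller is almost global. For $\mathbf{SU}(n)$, the least size of such a realisation lies between $c_\varepsilon\sqrt n\,2^n(\log n)^{1/3-\varepsilon}$ and $C\sqrt n\,2^n(\log n)^3$. On an orthogonal realisation below the lower bound, tracking fails from an open set of initial states, whatever the inertia, gains and reference. Orthogonality cannot be dropped from the lower bound, since a non-orthogonal realisation of size $3n-1$ is almost global.

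## 1 Introduction

Geometric tracking controllers are usually built from an artificial potential and a damping term, and the critical points of the potential govern their global behaviour. Koditschek (1989) obtained almost global regulation from a navigation function, that is, a Morse function with a single local minimum. Bullo and Murray (1999) gave a geometric framework for tracking. Almost global tracking was obtained on Lie groups by Maithripala et al. (2006) and on homogeneous spaces by Welde and Kumar (2024). These results take a suitable potential as given.

Hampsey et al. (2024) prescribe one explicit controller for all matrix Lie groups. A semidirect product structure on the cotangent bundle supplies an error $(Q_E,P_E)$, and the potential is $\frac12\|Q_E-I\|^2$ in the Frobenius norm. Their abstract describes the control as almost global. Their general theorem gives local stability and convergence to the critical set, and the other equilibria are shown to be unstable for $\mathbf{SO}(3)$. The same error underlies the energy-shaping design of Hampsey et al. (2025).

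For orthogonal matrices this potential is a constant minus a character. The critical points of the trace on classical groups were studied by Frankel (1965), and extreme values of more general characters by Garibaldi et al. (2025). Local minima of combinations of characters also arise in lattice gauge theory (Bachas and Dashen, 1982). The results closest to ours come from quantum control. De Fouquieres and Schirmer (2013) found non-global local maxima of $\operatorname{Re}\operatorname{tr}Q$ on $\mathbf{SU}(n)$. Birtea et al. (2022) classified the critical points and showed that such maxima occur for $n\ge5$. It follows that the controller is not almost global on the usual realisation of these groups. However, a group has infinitely many realisations, most of them reducible, and each gives its own controller.

In this paper, we optimise over the realisation, for references of bounded velocity. We show that every compact connected group has an orthogonal realisation on which the controller is almost global. Our main result is that the least size of such a realisation of $\mathbf{SU}(n)$ is
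$$\sqrt n\,2^n(\log n)^{\Theta(1)},$$
whereas size $2n$ suffices for the larger group $\mathbf U(n)$. The lower bound comes from Fourier analysis on the centre. Its logarithmic factor is forced by the integrality of multiplicities, through a theorem of Green and Konyagin (2009). For the upper bound we prove that, for sums of exterior powers, strict instability at the $n-1$ nontrivial central elements implies strict instability at every undesired critical point. We also find the exact least size for $\mathbf{SU}(5)$, which is 40, and a non-orthogonal realisation of $\mathbf{SU}(n)$ of linear size that is almost global.

## 2 Preliminaries

For the representation theory used here, see Fulton and Harris (1991).

### 2.1 Notation

Let $\mathbf G$ be a nontrivial compact connected Lie group. A *realisation of size $m$* is an injective smooth homomorphism $\rho:\mathbf G\to\mathbf{GL}(m,\mathbb R)$. Its *potential* is
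$$V(Q)=\tfrac12\|\rho(Q)-I\|^2 .$$
The realisation is *orthogonal* if its values lie in $\mathbf{SO}(m)$. In that case $V=m-\chi$, where $\chi=\operatorname{tr}\rho$. In particular, $V$ is invariant under conjugation, and $V(QQ_d^{-1})=\frac12\|\rho(Q)-\rho(Q_d)\|^2$.

The *realification* of a unitary representation on $\mathbb C^d$ is the same action on $\mathbb R^{2d}$. Its character is twice the real part of the original one. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

For a function $u$ on $\mathbb Z_N=\mathbb Z/N\mathbb Z$, write
$$\hat u_k=\frac1N\sum_j u_je^{-2\pi ijk/N},\qquad \|u\|_{\mathcal A}=\sum_k|\hat u_k|.$$
For a residue $k$, the symbol $|k|$ denotes its least absolute value. The letters $c,C$ denote positive constants that may change from line to line. In Sections 2 and 4 they are absolute unless they carry a subscript.

### 2.2 Useful results

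We use two published theorems.

**Grace–Walsh–Szegő theorem** (see Rahman and Schmeisser, 2002). *Let $\Psi$ be a symmetric polynomial in $N$ variables, affine in each variable and of total degree $N$. If $|y_1|,\dots,|y_N|\ge1$, then $\Psi(y_1,\dots,y_N)=\Psi(y,\dots,y)$ for some $y$ with $|y|\ge1$.*

**Green–Konyagin theorem** (Green and Konyagin, 2009). *Let $N$ be prime and let $f:\mathbb Z_N\to\mathbb R$ have mean zero. For every $\varepsilon>0$,*
$$\min_j|f_j|\le C_\varepsilon(\log N)^{-1/3+\varepsilon}\|f\|_{\mathcal A}.\tag{1}$$

We also use the elementary estimate
$$\|u\|_{\mathcal A}\le\max_j|u_j|+N\max_j|u_{j+1}-u_j|.\tag{2}$$
It follows from the Cauchy–Schwarz inequality, Parseval's identity and $|e^{2\pi ik/N}-1|\ge4|k|/N$.

### 2.3 The Lie group SU(n)

Throughout, $n\ge3$, $\omega=e^{2\pi i/n}$ and $r=\lfloor n/2\rfloor$. The centre of $\mathbf{SU}(n)$ consists of the matrices $\omega^kI$. For $X\in\mathfrak{su}(n)$, put $|X|^2=\operatorname{tr}X^*X$.

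Let $E$ be a complex representation. Since $\mathfrak{su}(n)$ is simple, the character satisfies
$$\chi_E(e^X)=\dim E-\tfrac12\operatorname{ind}(E)|X|^2+O(|X|^3)\tag{3}$$
for a number $\operatorname{ind}(E)\ge0$, called the *index*. The index vanishes only if the action is trivial.

The weights of $E$ are integer vectors $\mu$ modulo $(1,\dots,1)$. Their multiplicities are invariant under permutations of the entries. Taking $X=i\operatorname{diag}(1,-1,0,\dots,0)$ in (3) gives
$$\operatorname{ind}(E)=\tfrac12\sum_\mu(\mu_1-\mu_2)^2,\tag{4}$$
where weights are counted with multiplicity.

For $1\le j\le n-1$, let $\Lambda^j=\Lambda^j\mathbb C^n$. Its weights are the 0–1 vectors with $j$ ones, its dual is $\Lambda^{n-j}$, and its character is the elementary symmetric polynomial $\sigma_j$ of the eigenvalues. Its index is
$$b_j=\binom{n-2}{j-1}=\frac{j(n-j)}{n(n-1)}\binom nj .\tag{5}$$
Let $B=\max_jb_j$. By Stirling's formula and (5), uniformly for $|j-r|\le7\sqrt n$,
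$$B\asymp\frac{2^n}{\sqrt n},\qquad b_j=(1+o(1))Be^{-2(j-r)^2/n},\qquad \frac{b_{j+1}}{b_j}=1+O(n^{-1/2}).\tag{6}$$

**Lemma 2.1.** *Let $1\le j\le n-1$, and let $\omega I$ act on $E\neq0$ as the scalar $\omega^j$.*

*(a) Every weight of $\Lambda^j$ is a weight of $E$. Hence $\dim E\ge\binom nj$ and $\operatorname{ind}(E)\ge b_j$.*

*(b) If $n$ is large and $n/3\le j\le2n/3$, then either $E$ is a sum of copies of $\Lambda^j$ or $\operatorname{ind}(E)\ge c\,n\,b_j$.*

*Proof.* The entries of each weight of $E$ sum to $j$ modulo $n$. Choose the representatives with sum $j$. If $\mu$ is a weight and $\mu_p-\mu_q\ge2$, then $\mu-e_p+e_q$ is a weight, by the representation theory of $\mathfrak{sl}_2$. This step decreases $\sum_p\mu_p^2$, so repeating it ends at a 0–1 vector with $j$ ones. Permutation invariance and (4) give (a).

If $E$ is not a sum of copies of $\Lambda^j$, it has a weight that is not a 0–1 vector. The last step in the reduction of that weight starts from $\mu=\mu^0+e_p-e_q$, where $\mu^0$ is a 0–1 vector and $(\mu^0_p,\mu^0_q)$ is $(1,1)$, $(0,0)$ or $(1,0)$. The number of distinct permutations of $\mu$ is $\binom nj$ multiplied, respectively, by
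$$\frac{j(j-1)}{n-j+1},\qquad\frac{(n-j)(n-j-1)}{j+1},\qquad j(n-j).$$
Each factor is at least $cn$. For large $n$, the vector $\mu$ has at least $n/4$ ones and $n/4$ zeros, so at least $1/16$ of its permutations begin with $(1,0)$. Now (b) follows from (4). ∎

**Lemma 2.2.** *If $\dim E\le4^n$, then $\operatorname{ind}(E)\le C\dim E$.*

*Proof.* By additivity, assume that $E$ is irreducible, with highest weight $\lambda_1\ge\dots\ge\lambda_n$ normalised by $\lambda_{r+1}=0$. Put
$$D=\sum_p|\lambda_p|=\sum_{p\le r}\lambda_p-\sum_{q>n-r}\lambda_q.$$
Weyl's dimension formula is
$$\dim E=\prod_{p<q}\Big(1+\frac{\lambda_p-\lambda_q}{q-p}\Big),$$
and every factor is at least 1. The pairs with $p\le r$ and $q>n-r$ split into $r$ perfect matchings. The product over each matching is at least $1+D/n$. Thus $(1+D/n)^r\le4^n$, and $r\ge n/3$ gives $D\le63n$.

Taking the trace of the Casimir operator now yields
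$$(n^2-1)\frac{\operatorname{ind}(E)}{\dim E}=\sum_p\lambda_p^2-\frac1n\Big(\sum_p\lambda_p\Big)^2+\sum_p(n+1-2p)\lambda_p\le D^2+nD\le Cn^2.\qquad∎$$

## 3 Realisations and Almost Global Tracking

### 3.1 The closed loop

Fix a realisation. Identify $\mathbf G$ with its image, and identify $\mathfrak g^*$ with $\mathfrak g$ by the Frobenius inner product. The system is
$$\dot Q=QU,\qquad\dot P=\operatorname{ad}_U^*P+\tau,\qquad P=\mathbb IU,$$
where the inertia $\mathbb I$ is symmetric and positive definite. A *reference* $(Q_d,P_d)$ is a smooth trajectory of this system on $[0,\infty)$, with velocity $U_d$.

The error of Hampsey et al. (2024) is
$$Q_E=QQ_d^{-1},\qquad P_E=\operatorname{Ad}^*_{Q_d^{-1}}(P-P_d).$$
Write $W=\operatorname{Ad}_{Q_d}U_d$, $J=\operatorname{Ad}_{Q_d}\mathbb I^{-1}\operatorname{Ad}_{Q_d}^*$ and $\tilde U=JP_E$. For gains $k_p,k_v>0$, the controller of their Theorem 4.3 gives
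$$\dot Q_E=Q_E\tilde U,\qquad\dot P_E=\operatorname{ad}^*_{\tilde U-W}P_E-k_v\tilde U-k_p\nabla V(Q_E).\tag{7}$$
Here $\nabla V(Q)=\mathbb P_{\mathfrak g}(Q^\top(Q-I))$ is the left-trivialised gradient, with $\mathbb P_{\mathfrak g}$ the orthogonal projection onto $\mathfrak g$. Since $\dot J=\operatorname{ad}_WJ+J\operatorname{ad}_W^*$, their Lyapunov function satisfies
$$\mathcal L=\tfrac12\langle P_E,JP_E\rangle+k_pV(Q_E),\qquad\dot{\mathcal L}=-k_v\|\tilde U\|^2.\tag{8}$$

Call the realisation *almost global* if, for every inertia, all positive gains and every reference with bounded $U_d$, we have $(Q_E,P_E)\to(I,0)$ from almost every initial state. Let $m_*(\mathbf G)$ be the least size of an almost global orthogonal realisation.

**Lemma 3.1.**

*(a) Suppose that $V$ has a strict local minimum other than $I$. Then, for every inertia, all positive gains and every reference, $Q_E\not\to I$ on a nonempty open set of initial states.*

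*(b) If every critical point of $V$ other than $I$ is a strict saddle, then the realisation is almost global.*

*Proof.* For (a), let $Q_*\neq I$ be a strict local minimum. Choose a small ball $O$ around $Q_*$ with $I\notin\overline O$ and $\min_{\partial O}V>V(Q_*)$. The initial states with $Q_E\in O$ and $\mathcal L<k_p\min_{\partial O}V$ form a nonempty open set. By (8), their configurations never leave $O$.

Part (b) is a time-varying form of a standard fact, and is proved in the Appendix. ∎

For example, in the usual realisations of $\mathbf{SO}(n)$ and $\mathbf U(n)$, the critical points are the matrices with $Q^2=I$. If $Q\ne I$, a rotation within the $(-1)$-eigenspace decreases $V$ to second order. Hence $m_*(\mathbf{SO}(n))\le n$ and $m_*(\mathbf U(n))\le2n$.

### 3.2 Existence

**Theorem 3.2.** *Every compact connected Lie group has an almost global orthogonal realisation.*

*Proof.* Fix a bi-invariant metric. Let $\Delta$ be its Laplacian and $d(Q)$ the distance to the identity. Take any orthogonal realisation $\rho_0$, of size $m$ and character $\chi_0$, and put $\phi=(m+\chi_0)/(2m)$. Then $0\le\phi\le1$, and the identity is the unique global maximum of $\phi$ and is nondegenerate.

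Choose $0<\beta<\alpha<1$ such that $|\nabla\phi|\ge c\,d$ on $\{\phi\ge\beta\}$. For large $k$, the function $\psi=\phi^k/\int\phi^k$, with the integral taken in Haar probability measure, is at most $1/2$ on $\{\phi\le\alpha\}$. It has a finite expansion
$$\psi=1+\sum_{\pi\ne1}t_\pi\chi_\pi,\qquad t_\pi\ge0,$$
in irreducible characters.

Write $\Delta\chi_\pi=-\lambda_\pi\chi_\pi$, where $\lambda_\pi>0$ for $\pi\neq1$, and set $u=\sum_{\pi\ne1}t_\pi\chi_\pi/\lambda_\pi$. Then $u$ is real and $\Delta u=1-\psi$. Since $u$ is maximal at the identity, $|\nabla u|\le C\,d$.

Consider $f=(\phi/\alpha)^N+u$ for large $N$.

- On $\{\phi\ge\alpha\}$, we have $|\nabla f|\ge(cN-C)d\ge d$.
- On $\{\beta\le\phi\le\alpha\}$, we have $\Delta\phi^N=N\phi^{N-2}\big((N-1)|\nabla\phi|^2+\phi\Delta\phi\big)\ge0$, so $\Delta f\ge1/2$.
- On $\{\phi\le\beta\}$, we have $|\Delta(\phi/\alpha)^N|\le CN^2(\beta/\alpha)^{N-2}\le1/4$, so $\Delta f\ge1/4$.

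The function $f$ is a finite positive combination of functions $\operatorname{Re}\chi_\pi$, each with gradient $O(d)$. After a small change of the coefficients to positive rational values, we therefore still have $|\nabla f|\ge d/2$ on $\{\phi\ge\alpha\}$ and $\Delta f>0$ on $\{\phi\le\alpha\}$.

Clear the denominators and realify. This gives an orthogonal representation whose character is a positive multiple of $f$. It is faithful, because every constituent of $\rho_0$ occurs in $\phi^N$. At each critical point other than the identity, the Hessian of its potential has negative trace. Lemma 3.1(b) completes the proof. ∎

## 4 The Size of Orthogonal Realisations of SU(n)

This section contains the main result, which consists of the lower bound in Theorem 4.2 and the upper bound in Theorem 4.5.

### 4.1 The potential at the centre

Let $\rho$ be an orthogonal realisation of $\mathbf{SU}(n)$ of size $m$. Decompose $\mathbb C^m=\bigoplus_{j\in\mathbb Z_n}E_j$, where $\omega I$ acts on $E_j$ as $\omega^j$. Define
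$$a_j=\operatorname{ind}(E_j),\qquad h_k=\sum_{j\in\mathbb Z_n}a_j\omega^{jk}.$$
Complex conjugation exchanges $E_j$ and $E_{-j}$, so $a$ and $h$ are real and even. By (3),
$$V(\omega^ke^X)=V(\omega^kI)+\tfrac12h_k|X|^2+O(|X|^3).\tag{9}$$
Thus $\omega^kI$ is a strict local minimum if $h_k>0$ and a strict saddle if $h_k<0$.

**Lemma 4.1.** *Suppose that $h_k\le0$ for all $k\ne0$. Then, for all $j$ and $l$,*
$$a_j\le\frac1n\sum_k|h_k|\le\frac{2h_0}n,\tag{10}$$
$$\sqrt{a_{j\pm l}}\le\sqrt{a_j}+\sqrt{a_l}.\tag{11}$$
*The set $\{j:a_j=0\}$ is empty or a proper subgroup of $\mathbb Z_n$. In particular, it does not contain two consecutive residues.*

*Proof.* Fourier inversion gives
$$a_j=\frac1n\sum_kh_k\omega^{jk}=a_0+\frac1{2n}\sum_{k\ne0}|h_k|\,|1-\omega^{jk}|^2.\tag{12}$$
Since $\sum_kh_k=na_0\ge0$, we have $\sum_{k\ne0}|h_k|\le h_0$, which proves (10).

Inequality (11) follows from (12), Minkowski's inequality and
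$$|1-\omega^{(j\pm l)k}|\le|1-\omega^{jk}|+|1-\omega^{lk}|.$$
By (11), the zero set is closed under subtraction. It is not all of $\mathbb Z_n$, because $\rho$ is nontrivial. ∎

### 4.2 The lower bound

**Theorem 4.2.** *Let $\rho$ be an orthogonal realisation of $\mathbf{SU}(n)$ of size $m$. Suppose that, for at least one choice of inertia, positive gains and reference, the closed loop (7) has $Q_E\to I$ from almost every initial state. Then $m\ge2^{n-1}$. Moreover, for every $\varepsilon>0$,*
$$m\ge c_\varepsilon\sqrt n\,2^n(\log n)^{1/3-\varepsilon},$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof.* By Lemma 3.1(a) and (9), $h_k\le0$ for all $k\ne0$. Hence Lemma 4.1 applies.

Let $S=\{0\le j\le n:a_j>0\}$, where $a_n=a_0$. If $a_0>0$, then $\dim E_0\ge2$. Together with Lemma 2.1(a), this gives
$$m\ge\sum_{j\in S}\binom nj=\sum_{j\in S}\left[\binom{n-1}{j-1}+\binom{n-1}j\right]\ge2^{n-1},$$
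where the last step holds because $S$ contains $j$ or $j+1$ for every $0\le j\le n-1$.

For the second bound, we may assume that $n$ is large and $m\le4^n$. Put $\kappa=h_0/(nB)$. Since $h_0$ is the index of $\mathbb C^m$, Lemma 2.2 and (6) give
$$m\ge c\,h_0\ge c\,\kappa\sqrt n\,2^n.$$
It remains to prove that $\kappa\ge c_\varepsilon(\log n)^{1/3-\varepsilon}$, so we may also assume that $\kappa\le\log n$. We will construct a function of mean zero that stays away from zero and has $\mathcal A$-norm $O(\kappa)$.

Let $s=\lfloor\sqrt n\rfloor$ and $\mathcal I_t=\{j\in\mathbb Z:|j-r|\le ts\}$.

*Step 1: integrality.* By (10) and (6), for $j\in\mathcal I_6$ we have
$$a_j\le2\kappa B\le Cb_j\log n.$$
Lemma 2.1(b) shows that $E_j$ is a sum of copies of $\Lambda^j$, possibly none. Hence $a_j/b_j$ is an integer on $\mathcal I_6$.

*Step 2: a shift that removes small values.* Let $a_*=\max_{j\in\mathcal I_2}a_j$. At least one of $a_r,a_{r+1}$ is nonzero. Lemma 2.1(a), (6) and (10) therefore give
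$$B/2\le a_*\le2\kappa B.\tag{13}$$
We claim that there is an $l\in\{0,\dots,s\}$ such that
$$a_j+a_{j+l}\ge a_*/512\qquad\text{for all }j\in\mathcal I_5.\tag{14}$$

If some $l$ in this range has $a_l\ge a_*/256$, then (14) follows from $a_l\le2(a_j+a_{j+l})$, a consequence of (11).

Otherwise, (11) shows that $\sqrt{a_j}$ changes by at most $\sqrt{a_*}/16$ when $j$ changes by at most $s$. Every point of $\mathcal I_5$ is within seven such steps of the point where $a_*$ is attained. So $a_j\ge a_*/4$ on $\mathcal I_5$, and $l=0$ works.

*Step 3: an integer-valued function that crosses a half-integer.* Define
$$g_j=\frac{a_j}{b_j}+\frac{a_{j+l}}{b_{j+l}}\quad(j\in\mathcal I_5),\qquad T=\lceil3e^8a_*/B\rceil+\tfrac12 .$$
By Step 1, $g$ is integer-valued, so $|g_j-T|\ge1/2$. By (13), $T\le4e^8a_*/B\le C\kappa$.

If $j\in\mathcal I_1$, then $j$ and $j+l$ lie in $\mathcal I_2$. By (6), $g_j\le3e^8a_*/B<T$.

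If $j\in\mathcal I_5\setminus\mathcal I_4$, then $j$ and $j+l$ lie outside $\mathcal I_3$. By (6), both $b_j$ and $b_{j+l}$ are at most $2e^{-18}B$. Then (14) gives
$$g_j\ge\frac{e^{18}a_*}{1024B}>T.$$

*Step 4: passage to a prime modulus.* Choose a prime $N$ with $11s<N\le22s$. Identify $\mathbb Z_N$ with the $N$ consecutive integers centred at $r$. Let $w$ equal 1 on $\mathcal I_4$, decrease linearly to 0 at $|j-r|=5s$, and vanish beyond. Put
$$f^0=w\,(g-T)+(1-w),$$
where the first term is zero outside $\mathcal I_5$. By Step 3, $|f^0|\ge1/2$ everywhere. Also, $f^0$ is negative on $\mathcal I_1$ and positive outside $\mathcal I_4$.

To bound its norm, consider $u_j=w_je^{i\beta j}/b_{j+l'}$ with $l'\in\{0,l\}$ and $\beta\in\mathbb R$. If $|\beta|\le\pi/N$, then (6) gives
$$|u_j|\le C/B,\qquad|u_{j+1}-u_j|\le C/(sB).$$
The second bound includes the step joining the two ends of the interval, where $w$ vanishes. By (2), $\|u\|_{\mathcal A}\le C/B$. Multiplication by a character of $\mathbb Z_N$ preserves the norm, so this bound holds for every real $\beta$.

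Expand $a_j$ and $a_{j+l}$ by the first equality in (12). With (10), this gives
$$\|wg\|_{\mathcal A}\le\frac CB\cdot\frac1n\sum_k|h_k|\le C\kappa .$$
We also have $\|w\|_{\mathcal A}\le C$ by (2), and $\kappa\ge1/4$ by (13). Hence $\|f^0\|_{\mathcal A}\le C\kappa$.

*Step 5: adjusting the mean.* Let $v_j=\max(0,1-|j-r|/s)$. The nonnegative functions $v$ and $1-w$ have mean at least $1/22$ and $\mathcal A$-norm at most $C$.

If $f^0$ has positive mean, subtract a positive multiple of $v$ to make the mean zero. If it has negative mean, add a positive multiple of $1-w$ instead. By the signs found in Step 4, neither operation decreases $|f^0_j|$ at any point. The mean of $f^0$ has modulus at most $\|f^0\|_{\mathcal A}$, so the multiple is at most $C\kappa$.

The resulting function $f$ has mean zero, $\min|f|\ge1/2$ and $\|f\|_{\mathcal A}\le C\kappa$. Since $\log N\asymp\log n$, inequality (1) gives the required bound on $\kappa$. ∎

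**Remark.** Matrix gains do not remove the exponential while the potential remains conjugation invariant. Suppose that $\rho$ is orthogonal, $K$ is symmetric positive definite, and $\operatorname{tr}(K(I-\rho))$ is conjugation invariant. By averaging, we may assume that $K$ commutes with $\rho$. Then (9) holds with each $a_j$ replaced by a positively weighted sum of the indices of the constituents of $E_j$. The proofs of Lemma 4.1 and of the first bound are unchanged. So this potential has a strict local minimum other than $I$ whenever $m<2^{n-1}$.

### 4.3 Saddle analysis for exterior powers

The lower bound used only the centre. For sums of exterior powers, the centre also controls the rest of the group.

**Theorem 4.3.** *Let $\rho$ be an orthogonal realisation of $\mathbf{SU}(n)$ with complexification $\bigoplus_{j=1}^{n-1}(\Lambda^j)^{\oplus\nu_j}$. If*
$$h_k=\sum_{j=1}^{n-1}\nu_jb_j\omega^{jk}<0\qquad(1\le k\le n-1),\tag{15}$$
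*then every critical point of $V$ other than $I$ is a strict saddle. Consequently $\rho$ is almost global.*

*Proof.* Central points are covered by (9). For the others, define
$$\Phi(y_1,\dots,y_{n-2})=\sum_{j=1}^{n-1}\nu_j\sigma_{j-1}(y_1,\dots,y_{n-2}),\qquad\varphi(y)=\Phi(y,\dots,y)=\sum_{j=1}^{n-1}\nu_jb_jy^{j-1}.$$

Since $\nu_j=\nu_{n-j}$, the function
$$e^{-i(n-2)t/2}\varphi(e^{it})=\sum_j\nu_jb_je^{i(j-n/2)t}$$
is real. Its value at $t=2\pi k/n$ is $(-1)^kh_k$. By (15), these values alternate in sign for $k=1,\dots,n-1$. Hence $\varphi$ has $n-2$ distinct zeros on the unit circle. Its degree is therefore exactly $n-2$, so $\nu_{n-1}\ne0$, and all its zeros are simple.

By the Gauss–Lucas theorem, the zeros of $\varphi'$ lie in the convex hull of the zeros of $\varphi$. This hull meets the unit circle only at the simple zeros of $\varphi$. Thus $\varphi'(y)\ne0$ for $|y|\ge1$.

The polynomial $\partial_1\Phi$ is symmetric and multi-affine in the $n-3$ variables $y_2,\dots,y_{n-2}$. It has total degree $n-3$, and its restriction to the diagonal is $\varphi'/(n-2)$. The Grace–Walsh–Szegő theorem gives
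$$\partial_1\Phi\ne0\quad\text{whenever all its arguments have modulus }1.\tag{16}$$
For $n=3$ this is immediate, since $\partial_1\Phi=\nu_2$.

Now take a noncentral critical point of $V$. After conjugation it is $\operatorname{diag}(z_1,\dots,z_n)$, with $z_p=e^{i\theta_p}$ and $z_1\ne z_2$. The vector fields
$$X=\partial_{\theta_1}-\partial_{\theta_2},\qquad Y=\partial_{\theta_3}-\partial_{\theta_1}$$
are tangent to the diagonal torus of $\mathbf{SU}(n)$.

In $\chi=\sum_j\nu_j\sigma_j(z)$, the terms containing exactly one of $z_1,z_2$ sum to $(z_1+z_2)\Phi(z_3,\dots,z_n)$. The other terms are annihilated by $X$. Therefore
$$X\chi=i(z_1-z_2)\Phi(z_3,\dots,z_n).$$
At the critical point this forces $\Phi(z_3,\dots,z_n)=0$. Differentiating again, at that point
$$XX\chi=0,\qquad YX\chi=-(z_1-z_2)z_3\,\partial_1\Phi(z_3,\dots,z_n)\ne0,$$
where the inequality follows from (16). The Hessian on the span of $X$ and $Y$ has negative determinant, so the point is a strict saddle. Lemma 3.1(b) gives the last assertion. ∎

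### 4.4 The upper bound

Condition (15) holds if $\nu_jb_j$ equals a constant $A>0$, since then $h_k=-A$. This requires $A$ to be a common multiple of all the $b_j$. To use a smaller $A$, we round the multiplicities and control the Fourier transform of the rounding error. The dyadic summation below follows Bernstein's classical argument for absolutely convergent Fourier series.

**Lemma 4.4.** *Let $A\ge B$. Define $\delta$ on $\mathbb Z_n$ by $\delta_0=0$ and $\delta_j=A-b_j\lfloor A/b_j\rfloor$ for $1\le j\le n-1$. Then*
$$\|\delta\|_{\mathcal A}\le5\sqrt{AB}\,\log_2n.$$

*Proof.* Put $R(b)=A-b\lfloor A/b\rfloor\in[0,b)$ for $b>0$, and $R(0)=0$. We first show that, along any monotone sequence in $[0,B]$, the squared increments of $R$ sum to at most $8AB$.

Take the sequence to be increasing, and let $\beta\le B$. If $\beta/2<b\le b'\le\beta$, then
$$|R(b')-R(b)|\le(b'-b)\frac{2A}\beta+\beta\big(\lfloor A/b\rfloor-\lfloor A/b'\rfloor\big).$$
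So the increments with both ends in $(\beta/2,\beta]$ have total absolute value at most $2A+\beta\le3A$. Each is at most $\beta$, so their squares sum to at most $3A\beta$. At most one increment enters this interval from below, and its square is at most $\beta^2\le A\beta$. Summing over $\beta=B,B/2,B/4,\dots$ gives $8AB$.

Set $b_0=0$ and extend $b$ with period $n$. It is monotone on each of $[0,n/2]$, $[n/2,n]$ and $[n,3n/2]$. For $1\le l\le n/2$, split $\{0,\dots,n-1\}$ into $l$ progressions of step $l$. The increments from $j$ to $j+l$ along one progression form at most three monotone stretches, with at most two increments between them. Hence
$$\sum_{j\in\mathbb Z_n}|\delta_{j+l}-\delta_j|^2\le l(24AB+2B^2)\le26ABl.$$
By Parseval's identity,
$$\sum_k|\hat\delta_k|^2|\omega^{kl}-1|^2\le26ABl/n.$$

The block $n/(4l)<|k|\le n/(2l)$ has at most $n/l$ elements, and on it $|\omega^{kl}-1|^2\ge2$. By the Cauchy–Schwarz inequality, it contributes at most $\sqrt{13AB}$ to $\|\delta\|_{\mathcal A}$. Taking $l$ to be the powers of two not exceeding $n/2$ gives at most $\log_2n$ blocks, which cover all $k\ne0$. Finally, $|\hat\delta_0|\le B\le\sqrt{AB}$. ∎

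**Theorem 4.5.** *For every $n\ge3$, the group $\mathbf{SU}(n)$ has an almost global orthogonal realisation of size at most $C\sqrt n\,2^n(\log n)^3$.*

*Proof.* Suppose that positive integers $\nu_j=\nu_{n-j}$ satisfy (15). The realification of $\bigoplus_j(\Lambda^j)^{\oplus\nu_j}$ is faithful, and its complexification has multiplicities $2\nu_j$. It is therefore almost global by Theorem 4.3. Its size is $2\sum_j\nu_j\binom nj$. Common multiples of the $b_j$ handle any finite range of $n$, so assume that $n$ is large.

Take $A=1600B(\log_2n)^2$. Lemma 4.4 gives $\|\delta\|_{\mathcal A}\le A/8$. We compensate for $\delta$ using only the residues $|j|<n/4$, where $b_j$ is so small that further rounding is harmless.

Let $q=\lceil n/4\rceil$ and $F_j=\max(0,1-|j|/q)$ on $\mathbb Z_n$. Its transform is a Fejér kernel, so $\hat F\ge0$ and $\hat F_0=q/n\ge1/4$. Define the real even function
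$$\psi_j=4F_j\sum_k|\hat\delta_k|\,\omega^{jk}.$$
Then
$$|\psi_j|\le A/2,\qquad\psi_j=0\ \text{ for }|j|\ge n/4,\qquad\hat\psi_k=4\sum_{k'}\hat F_{k-k'}|\hat\delta_{k'}|\ge|\hat\delta_k|.\tag{17}$$

For $1\le j\le n-1$, set
$$\nu_j=\left\lceil\frac{A-\delta_j-\psi_j}{b_j}\right\rceil,\qquad\eta_j=\nu_jb_j-(A-\delta_j-\psi_j).$$
These integers satisfy $\nu_j=\nu_{n-j}$ and $0<\nu_jb_j\le2A$.

We have $0\le\eta_j<b_j$. Since $A-\delta_j$ is a multiple of $b_j$, we also have $\eta_j=0$ for $|j|\ge n/4$. Thus, for large $n$,
$$\sum_j\eta_j\le n\binom n{\lfloor n/4\rfloor}<B,$$
because this binomial coefficient is exponentially smaller than $2^n$.

For $k\ne0$, sum $(A-\delta_j-\psi_j)\omega^{jk}$ over $\mathbb Z_n$ and remove the term $j=0$. This gives
$$\sum_{j=1}^{n-1}\nu_jb_j\omega^{jk}=-n(\hat\delta_k+\hat\psi_k)-(A-\psi_0)+\sum_{j=1}^{n-1}\eta_j\omega^{jk}\le-\frac A2+B<0,$$
where the first inequality uses (17). So (15) holds.

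By (5) and (6), the size is at most
$$4A\sum_{j=1}^{n-1}\frac{n(n-1)}{j(n-j)}\le CAn\log n\le C\sqrt n\,2^n(\log n)^3.\qquad∎$$

## 5 Examples

### 5.1 The least orthogonal realisation of SU(5)

The usual realisation of $\mathbf{SU}(n)$ has size $2n$ and $h_k=2\cos(2\pi k/n)$. Thus (9) recovers the known undesired minima for $n\ge5$. In the first such case we can find the least size exactly.

**Proposition 5.1.** $m_*(\mathbf{SU}(5))=40$.

*Proof.* Here $b_1=1$ and $b_2=3$. The realification of $\Lambda^1\oplus\Lambda^1\oplus\Lambda^2$ has size 40, and
$$h_1=h_4=4\cos72^\circ+6\cos144^\circ<0,\qquad h_2=h_3=4\cos144^\circ+6\cos72^\circ<0.$$
It is almost global by Theorem 4.3.

Suppose that an almost global orthogonal realisation has size less than 40. Then $\dim E_1+\dim E_2\le19$. Since 5 is prime, Lemma 4.1 shows that $E_1$ and $E_2$ are nonzero. By Lemma 2.1(a), they contain the 5 weights of $\Lambda^1$ and the 10 weights of $\Lambda^2$.

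No weight of $E_1$ or $E_2$ is a constant vector, so every permutation orbit of weights has at least 5 elements. There is no room for another orbit or a repeated one. Hence $a_1=1$ and $a_2=3$, and
$$h_2=a_0+2\cos144^\circ+6\cos72^\circ=a_0+\sqrt5-2>0.$$
This contradicts (9) and Lemma 3.1(a). ∎

### 5.2 A non-orthogonal realisation

A non-orthogonal realisation can produce a weighted trace potential, of the kind used on $\mathbf{SO}(3)$ by Koditschek (1989). Giving up conjugation invariance in this way removes the exponential cost.

**Proposition 5.2.** *The group $\mathbf{SU}(n)$ has an almost global non-orthogonal realisation of size $3n-1$.*

*Proof.* Let $Q$ act on $\mathbb C^n=\mathbb R^{2n}$. Let $Z$ be the real $2n\times(n-1)$ matrix whose columns are $\sqrt{2(n-1)}\,e_j$ for $j<n$, where the $e_j$ are the standard basis vectors of $\mathbb C^n$. Then
$$\rho(Q)=\begin{pmatrix}Q&(Q-I)Z\\0&I_{n-1}\end{pmatrix}$$
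is an injective homomorphism. In complex notation its potential is
$$V(Q)=2\operatorname{Re}\operatorname{tr}\big(D(I-Q)\big),\qquad D=\operatorname{diag}(n,\dots,n,1).$$

At a critical point, the skew-Hermitian part of $DQ$ is $i\gamma I$ for some real $\gamma$. Hence $DQ$ is normal, which says that $D^2=Q^*D^2Q$. So $Q$ commutes with $D$. Conjugating by a unitary matrix that commutes with $D$ preserves $V$, so we may take $Q=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_n})$. Then
$$n\sin\theta_j=\gamma=\sin\theta_n\qquad(j<n).$$

Suppose that $\cos\theta_j<0$ for some $j<n$. Then $n\cos\theta_j=-\sqrt{n^2-\gamma^2}<-1$. The second derivative of $V$ along $\partial_{\theta_j}-\partial_{\theta_n}$ is $2(n\cos\theta_j+\cos\theta_n)<0$, so $Q$ is a strict saddle.

Otherwise, modulo $2\pi$, all $\theta_j$ with $j<n$ equal $\alpha=\arcsin(\gamma/n)$, and $\theta_n=-(n-1)\alpha$. Therefore
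$$n|\sin\alpha|=|\sin((n-1)\alpha)|\le(n-1)|\sin\alpha|.$$
This forces $\alpha=0$ and $Q=I$. Lemma 3.1(b) completes the proof. ∎

## 6 Conclusion

For references of bounded velocity, the Frobenius controller of Hampsey et al. (2024) can be made almost global on every compact connected Lie group by a choice of orthogonal matrices. On $\mathbf{SU}(n)$, Theorems 4.2 and 4.5 give
$$c_\varepsilon\sqrt n\,2^n(\log n)^{1/3-\varepsilon}\le m_*(\mathbf{SU}(n))\le C\sqrt n\,2^n(\log n)^3,$$
while a non-orthogonal realisation of size $3n-1$ suffices. We have not determined the exact power of the logarithm.

These bounds concern the size of the matrices and do not imply that the potential is expensive to evaluate. The potentials of Theorem 4.3 are affine functions of the coefficients of the characteristic polynomial of the $n\times n$ error matrix.

## References

- C. P. Bachas and R. F. Dashen (1982). Creating and destroying first-order transitions in lattice gauge theories. *Nuclear Physics B* 210.
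- P. Birtea, I. Caşu and D. Comănescu (2022). Constraint optimization and SU(N) quantum control landscapes. *Journal of Physics A* 55. arXiv:2103.11132.
- F. Bullo and R. M. Murray (1999). Tracking for fully actuated mechanical systems: a geometric framework. *Automatica* 35.
- P. de Fouquieres and S. G. Schirmer (2013). A closer look at quantum control landscapes and their implication for control optimization. *Infinite Dimensional Analysis, Quantum Probability and Related Topics* 16. arXiv:1004.3492.
- F. Forni and R. Sepulchre (2019). Differential dissipativity theory for dominance analysis. *IEEE Transactions on Automatic Control* 64.
- T. Frankel (1965). Critical submanifolds of the classical groups and Stiefel manifolds. In *Differential and Combinatorial Topology*, Princeton University Press.
- W. Fulton and J. Harris (1991). *Representation Theory: A First Course*. Springer.
- S. Garibaldi, R. M. Guralnick and E. M. Rains (2025). Invariant derivations and trace bounds. *Journal de l'École polytechnique, Mathématiques* 12, 1229–1287.
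- B. Green and S. Konyagin (2009). On the Littlewood problem modulo a prime. *Canadian Journal of Mathematics* 61, 141–164.
- M. Hampsey, P. van Goor, R. Banavar and R. Mahony (2024). Exploiting equivariance in the design of tracking controllers for Euler-Poincare systems on matrix Lie groups. arXiv:2401.16725.
- M. Hampsey et al. (2025). Equivariant tracking control for fully actuated mechanical systems on matrix Lie groups. arXiv:2511.18800.
- A. Haraux and M. A. Jendoubi (1998). Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations* 144.
- D. E. Koditschek (1989). The application of total energy as a Lyapunov function for mechanical control systems. *Contemporary Mathematics* 97.
- D. H. S. Maithripala, J. M. Berg and W. P. Dayawansa (2006). Almost-global tracking of simple mechanical systems on a general class of Lie groups. *IEEE Transactions on Automatic Control* 51.
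- Q. I. Rahman and G. Schmeisser (2002). *Analytic Theory of Polynomials*. Oxford University Press.
- J. Welde and V. Kumar (2024). Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900.

## Appendix

We prove Lemma 3.1(b). The convergence argument follows Haraux and Jendoubi (1998), and the saddle argument uses a quadratic cone in the manner of Forni and Sepulchre (2019). Write $Q,P$ for $Q_E,P_E$. Since $\mathbf G$ is compact and $U_d$ is bounded, the quantities $W$, $J$ and $J^{-1}$ are bounded.

*Every solution converges to an equilibrium.* By (8), each solution is bounded and exists for all $t\ge0$. Fix a solution and put $\xi=\|P\|+\|\nabla V(Q)\|$. From (7),
$$\frac{\mathrm d}{\mathrm dt}\langle P,\nabla V\rangle\le-k_p\|\nabla V\|^2+C\|P\|\,\xi .$$
For small $\epsilon>0$, the function $\mathcal M=\mathcal L+\epsilon\langle P,\nabla V\rangle$ therefore satisfies $\dot{\mathcal M}\le-c\,\xi^2$.

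It follows that $\xi$ is square integrable. It is also Lipschitz in time, so $\xi\to0$. Hence $V(Q)$ tends to some $V_\infty$, and $\mathcal N=\mathcal M-k_pV_\infty$ decreases to zero.

The potential is real analytic and the limit set of $Q$ is compact. The Łojasiewicz gradient inequality gives $\vartheta\in[\frac12,1)$ with $|V-V_\infty|^\vartheta\le C\|\nabla V\|$ near this set. Since $\mathcal N\le C(|V-V_\infty|+\xi^2)$, we get $\mathcal N^\vartheta\le C\xi$ for large $t$. Thus
$$-\frac{\mathrm d}{\mathrm dt}\mathcal N^{1-\vartheta}\ge c\,\xi$$
while $\mathcal N>0$. If $\mathcal N$ reaches zero, then $\xi$ vanishes from that time on. In either case $\xi$ is integrable. So $Q$ converges to a critical point and $P\to0$.

*Almost no solution converges to a strict saddle.* Near a strict saddle $Q_*$, write $Q=Q_*e^y$ and $z=(y,P)$. The linearisation of (7) is
$$\dot y=JP,\qquad\dot P=-\operatorname{ad}_W^*P-k_vJP-Hy,\tag{18}$$
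where $H$ is $k_p$ times the Hessian of $V$ at $Q_*$. On a ball about $z=0$, the Lipschitz constant of the nonlinear remainder tends to zero with the radius, uniformly in $t$.

Split $y=y_0+y_1$, with $y_0\in\ker H$ and $y_1\perp\ker H$. For small $\epsilon>0$, the quadratic form
$$\Gamma_0=\tfrac12\langle P,JP\rangle+\tfrac12\langle y,Hy\rangle+\epsilon\langle P,Hy\rangle$$
satisfies $\dot\Gamma_0\le-c(\|P\|^2+\|y_1\|^2)$ along (18). Also, $|\Gamma_0|\le C(\|P\|^2+\|y_1\|^2)$. For small $\alpha>0$ we therefore have
$$\dot\Gamma_0\le\alpha\Gamma_0-\tfrac c2(\|P\|^2+\|y_1\|^2),\qquad\frac{\mathrm d}{\mathrm dt}\|y_0\|^2\le\frac\alpha2\|y_0\|^2+\frac2\alpha\|JP\|^2 .$$
For small $\eta>0$, the form $\Gamma=\Gamma_0+\eta\|y_0\|^2$ then satisfies
$$\dot\Gamma\le\alpha\Gamma-c'\|z\|^2$$
along (18), for some $c'>0$.

On a sufficiently small closed ball $O$ about $z=0$, the last term absorbs the nonlinear remainder. So $\dot\Gamma\le\alpha\Gamma$ when $\Gamma$ is evaluated on the difference of two solutions of (7) in $O$. If both stay in $O$ for all $t\ge t_0$, then $\Gamma$ is bounded, which forces $\Gamma\ge0$ at time $t_0$.

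Let $v$ be an eigenvector of $H$ with negative eigenvalue. The form $\Gamma$ is negative on nonzero multiples of $(v,0)$. Hence the closed set of states at time $t_0$ whose solutions stay in $O$ meets each line parallel to $(v,0)$ at most once. By Fubini's theorem it has measure zero. Its preimage at time 0 also has measure zero, because the flow map is a diffeomorphism onto its image.

The interiors of countably many such balls cover all the equilibria $(Q_*,0)$ with $Q_*$ a strict saddle. Taking the union over these balls and over integer $t_0$ shows that the initial states converging to strict saddles form a null set. Under the hypothesis of Lemma 3.1(b), every other solution converges to $(I,0)$. ∎
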